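# Communication Limits of Groupwise Subsampling for Hierarchical Data under Random-Intercept Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-orthogonal subsampling (GOSS) takes equally many points from each group of a hierarchical dataset and processes the groups separately. Separate processing loses nothing when every group contains a suitable orthogonal array. We determine, up to logarithmic factors, how much it can lose on general heterogeneous data and how much is recovered by $t$ rounds of messages among the groups. The setting is a random-intercept model with a known variance ratio, bounded covariates, $p$ parameters, and $m\ge 200p$ points taken from each of $R\ge2$ groups. Efficiency is measured against the best balanced subdata. For polynomially long messages, and data whose information matrices can be transmitted accurately in such messages, the best worst-case $D$-efficiency is $\min(R,p)^{-1/(t+1)}$ and the best worst-case $A$-efficiency is $\min\{1,(t+1)^3/p\}$, both up to logarithmic factors. The impossibility results allow arbitrary message content, randomization and unlimited computation. The matching algorithms send one $p\times p$ matrix per group per round.

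## 1 Introduction

When a dataset is too large to analyze in full, a model can be fitted to a well-chosen part of it. For linear regression, optimal design theory has led to information-based selection (Wang et al., 2019), orthogonal subsampling (Wang et al., 2021) and nearly optimal selection (Yang et al., 2026). Wang (2019) and Yu et al. (2022) considered data stored in separate blocks.

For hierarchical data, Zhu, Wang and Sun (2023) showed that equal-sized two-level orthogonal arrays (OAs), one in each group, are $D$- and $A$-optimal under a random-intercept model. Their GOSS algorithm therefore searches each group separately for an approximate OA. The method is intended for groups with different covariate distributions. Such groups need not contain anything close to an OA, and the best points in one group then depend on what the other groups can supply. This raises two questions. How far can GOSS be improved by a better search within groups? How much further can it be improved if the groups exchange summaries?

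Earlier work gives partial answers. The multiplicative algorithm of Silvey et al. (1978) can be run by pooling one information matrix per round. For unconstrained weights on $N$ points, Cohen et al. (2019) showed that $O\{\varepsilon^{-1}\ln(N/p)\}$ iterations give $D$-efficiency $1-\varepsilon$. Indyk et al. (2020) obtained nearly tight bounds for determinant maximization when each block sends a single subset of its points to a center. Sun and Vondrák (2026) and Bansal and Xu (2026) studied the computational complexity of design with group quotas when all data are in one place. To our knowledge, the dependence of the best attainable efficiency on the number of rounds has not been determined for either criterion.

In this paper, we determine it for both, up to logarithmic factors. We assume bounded covariates, a known variance ratio, and $m\ge200p$ selected points per group. The algorithms also use a conditioning parameter to fix their numerical precision. Let $s=\min(R,p)$.

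* **$D$-optimality.** No $t$-round method with messages of length polynomial in $p$ guarantees efficiency above $O(s^{-1/(t+1)}\ln s)$. A new algorithm guarantees $(1-7\sqrt{p/m})\,s^{-1/(t+1)}$, whatever the full data size.
* **$A$-optimality.** No such method guarantees efficiency above $O\{(t+1)^3\ln p/p\}$, even for two groups. A second algorithm attains this order up to logarithmic factors.

The two criteria share an optimum when OAs are available, but they differ sharply without them. About $\ln s$ rounds suffice for constant $D$-efficiency, whereas constant $A$-efficiency needs nearly $p^{1/3}$ rounds.

Several proof ideas come from other problems. The construction for the $D$-criterion combines the shared subspace of Indyk et al. (2020) with the recursive decoys and round elimination of Alon et al. (2015), Assadi (2017), and Assadi and Khanna (2018). The last of these gives a trade-off of the form $k^{\Theta(1/t)}$ for maximum $k$-coverage. The construction for the $A$-criterion uses pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020). Our second algorithm adapts width reduction (Christiano et al., 2011; Ene and Vladu, 2019; Jambulapati et al., 2022) to group quotas, sampling without replacement and random intercepts.

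Section 2 sets up the problem. Section 3 states the impossibility results, and Section 4 gives the algorithms. Section 5 lists what remains open. All proofs of the theorems are in the Supplementary Materials.

## 2 The framework

There are $R\ge2$ groups, and group $i$ has $C_i$ units, with $N=\sum_iC_i$. The model is
$$
y_{ij}=x_{ij}^T\beta+a_i+e_{ij},\qquad x_{ij}=(1,z_{ij}^T)^T,\qquad z_{ij}\in[-1,1]^q,
$$
where $q=p-1\ge1$. The $a_i$ and $e_{ij}$ are independent and centered, with variances $\sigma_A^2$ and $\sigma_E^2$. We take $\sigma_E^2=1$ and treat $\rho=\sigma_A^2/\sigma_E^2>0$ as known.

For nonnegative weights $w_i=(w_{ij})_j$ with total $|w_i|$, define
$$
M_i(w_i)=\sum_jw_{ij}x_{ij}x_{ij}^T-\frac{\rho}{1+\rho|w_i|}\Big(\sum_jw_{ij}x_{ij}\Big)\Big(\sum_jw_{ij}x_{ij}\Big)^T
$$
and $M(w)=\sum_iM_i(w_i)$. If $w$ is the indicator of a subdata set $S$, this is the information matrix $M(S)$ of the generalized least squares estimator. Completing the square gives
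$$
v^TM_i(w_i)v=\min_{a\in\mathbb R}\Big\{\sum_jw_{ij}(x_{ij}^Tv-a)^2+a^2/\rho\Big\}. \tag{1}
$$
Hence $M_i$ is increasing and concave in the Loewner order $\preceq$, and $M_i(0)=0$.

As in GOSS, the subdata are *balanced*: they contain $m$ points from each group, so $n=Rm$. Throughout, $200p\le m\le\min_iC_i$. Write
$$
\mathcal W_i=\{w_i\in[0,1]^{C_i}:|w_i|=m\},\qquad \mathcal W=\textstyle\prod_i\mathcal W_i,\qquad \gamma=1/(1+m\rho).
$$
With $S'$ ranging over all balanced subdata, the efficiencies are
$$
\mathrm{Eff}_D(S)=\Big\{\frac{\det M(S)}{\max_{S'}\det M(S')}\Big\}^{1/p},\qquad
\mathrm{Eff}_A(S)=\frac{\min_{S'}\operatorname{tr}M(S')^{-1}}{\operatorname{tr}M(S)^{-1}}.
$$
Both are zero if $M(S)$ is singular. For $0<\lambda\le1$, call the full data *$\lambda$-regular* if $M(w)\succeq\lambda I$ for some $w\in\mathcal W$.

A *$(t,b)$-protocol* has $t$ rounds. In each round, every group simultaneously posts $b$ bits for all to read. A post is any measurable function of the group's own covariates, the earlier posts and a shared random seed. After round $t$, each group uses the same information to select $m$ of its points. GOSS has $t=0$, or $t=1$ if covariate ranges are first pooled for scaling. Methods with a central coordinator are included, since every group can repeat the coordinator's calculation.

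Weights are converted to subdata by the following known result.

**Lemma 1.** *If $w_i\in[0,1]^{C_i}$ and $|w_i|\le m$, then group $i$ has an $m$-point subset $S_i$ with*
$$
M_i(S_i)\succeq(1-3\sqrt{5p/m})\,M_i(w_i)\succeq M_i(w_i)/2.
$$

Indeed, for $\varepsilon\le1/3$ and $m\ge5p/\varepsilon^2$, Allen-Zhu et al. (2021, Section 2) find an $m$-point subset with $\sum_{j\in S_i}x_{ij}x_{ij}^T\succeq(1-3\varepsilon)\sum_jw_{ij}x_{ij}x_{ij}^T$. Because $x_{ij}$ contains the intercept, $x_{ij}^Tv-a$ is a linear form in $x_{ij}$. The lemma then follows from (1).

## 3 Limits of groupwise selection for the linear mixed model

Let $\lambda_0=1/\{4p^4(1+\rho)\}$. The constants $c_1,c_2,c_3$ below are positive and absolute, and expectations in the theorems are over the seed.

**Theorem 1.** *For every $t\ge0$, $b\ge1$ and every $(t,b)$-protocol, there are $\lambda_0$-regular full data on which*
$$
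\mathrm E\,\mathrm{Eff}_D\le c_1\Big(\ln s+\frac sp\ln b\Big)s^{-1/(t+1)},\qquad s=\min(R,p).
$$

For $t=0$ we may take $b=1$. Thus no replacement for the within-group search in GOSS guarantees more than $O(\ln s/s)$. If $b$ is polynomial in $p$, the factor in parentheses is $O(\ln s)$, and constant efficiency requires at least $\{1-o(1)\}\ln s/\ln\ln s$ rounds.

**Theorem 2.** *For every $t\ge0$, $b\ge1$ and every $(t,b)$-protocol, there are $\lambda_0$-regular full data on which*
$$
\mathrm E\,\mathrm{Eff}_A\le c_2\,\frac{(t+1)^3\ln(bp)}{p}.
$$
*Only two groups have nonzero covariates, and $\ln N=O\{\ln(nb)\}$.*

Constant $A$-efficiency therefore requires $t+1$ to be at least of order $\{p/\ln(bp)\}^{1/3}$.

These results do not contradict the optimality theorems of Zhu et al. (2023), which concern subdata that form an OA in each group. Our benchmark is balanced subdata from the same full data, so the loss comes entirely from limited communication.

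## 4 Coordinated groupwise subsampling

Suppose that the data are $\lambda$-regular, with $\lambda$ known. For a protocol with $t$ rounds in total, put
$$
\delta=\frac{\lambda}{2p^2m(t+1)},\qquad H_i(w_i)=M_i(w_i)+\frac\delta RI.
$$
To *report* $w_i$, group $i$ posts a symmetric matrix $P_i$ with
$$
H_i(w_i)\preceq P_i\preceq H_i(w_i)+(\delta/R)I.
$$
It suffices to round each entry to within $\delta/(2Rp)$ and add $\delta I/(2R)$. For both algorithms below, a report takes
$$
b=O\big[p^2\ln\{n(t+1)/\lambda\}\big] \tag{2}
$$
bits. Only the *pooled report* $\sum_iP_i$ is used.

The first algorithm starts from a $D$-optimal design in each group. It then moves through Kiefer's family of criteria toward the trace, with exponents $1/2,2/3,3/4,\dots$. Before each step, the covariates are standardized by a running matrix geometric mean of the pooled reports.

**Algorithm 1 ($D$-criterion).**

1. Each group finds $w_i^0\in\mathcal W_i$ maximizing $\det H_i(w_i)$.
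2. For $l=1,\dots,t$, the groups report $w_i^{l-1}$. Call the pooled report $P^{(l-1)}$, and compute $G_{l-1}$ from
$$
G_0=P^{(0)},\qquad G_j=G_{j-1}^{1/2}\big(G_{j-1}^{-1/2}P^{(j)}G_{j-1}^{-1/2}\big)^{1/(j+1)}G_{j-1}^{1/2}.
$$
Each group then finds $w_i^l\in\mathcal W_i$ maximizing
$$
\operatorname{tr}\big[\{G_{l-1}^{-1/2}H_i(w_i)G_{l-1}^{-1/2}\}^{l/(l+1)}\big].
$$
3. Each group applies Lemma 1 to $\bar w_i=(w_i^0+\dots+w_i^t)/(t+1)$.

**Theorem 3.** *On $\lambda$-regular data, Algorithm 1 is a $(t,b)$-protocol with $b$ as in (2), and*
$$
\mathrm{Eff}_D\ge\big(1-7\sqrt{p/m}\big)\,s^{-1/(t+1)}.
$$
*For $t=0$, it also has $\mathrm{Eff}_A\ge1/(2p)$.*

**Remark 1.** When $\lambda\le\lambda_0$ and (2) is polynomial in $p$, Theorems 1 and 3 agree within a factor $O(\ln s)$. Apart from the factor $1-7\sqrt{p/m}$, efficiency $1-\varepsilon$ is reached once $t+1\ge\varepsilon^{-1}\ln s$, regardless of $N$. Each optimization in Algorithm 1 is equivalent to a concave program within a single group.

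The second algorithm repeatedly gives more weight to points that would reduce the current total variance. Let $K=\lceil\log_2(3pR)\rceil$ and $\kappa=\lceil\log_2N\rceil$, with $N$ known to the groups. Index the rows of the data by $e=(i,j)$.

**Algorithm 2 ($A$-criterion).**

1. Compute $\bar w$ by Algorithm 1 with $\lceil\ln p\rceil$ rounds, and report it. From the pooled report $P$, set $F_0=1/\operatorname{tr}P^{-1}$ and $\tau_k=2^kF_0/n$ for $k=0,\dots,K$.
2. Each group maintains $w_i=\bar w_i+u_i+\sum_{k=0}^Ku_i^{(k)}$. Initially $u_i=0$, and all entries of each $u_i^{(k)}$ equal $2^{-\kappa}$.
3. Repeat the following $T$ times.
   * Report $w_i$, and set $V=P^{-1}/\operatorname{tr}P^{-1}$ for the new pooled report $P$.
   * In group $i$, compute $b_i=\rho\sum_jw_{ij}V^Tx_{ij}/(1+\rho|w_i|)$ and $r_e=\|V^Tx_e-b_i\|$.
   * *Boost:* add $1/T$ to $u_e$ for the $\min(2m,C_i)$ rows of group $i$ with the largest $r_e$.
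   * *Double:* for each $k$ with $|u_i^{(k)}|\le2m$, double every entry $u_e^{(k)}<1$ for which $r_e^2\ge\tau_k$.
4. Each group applies Lemma 1 to $w_i/(4K+7)$.

**Theorem 4.** *Let $T\ge1$ and $t=\lceil\ln p\rceil+1+T$. On $\lambda$-regular data, Algorithm 2 is a $(t,b)$-protocol with $b$ as in (2), and*
$$
\mathrm{Eff}_A\ge\frac{c_3}{\ln(Rp)}\min\Big\{1,\frac{T^3}{p\ln^2N}\Big\}.
$$

**Remark 2.** Use Theorem 4 when $t\ge2\lceil\ln p\rceil+2$, and the last statement of Theorem 3 otherwise. Together with Theorem 2, this identifies the best worst-case $A$-efficiency as $\min\{1,(t+1)^3/p\}$, up to powers of $\ln(Nb)$. Here $\lambda\le\lambda_0$, and $b$ is at least the length in (2).

**Remark 3.** By (1), running either algorithm with a value of $\rho$ that is wrong by a factor $f\ge1$ reduces its guarantee by at most a factor $f$.

## 5 Concluding remarks

On heterogeneous data, separate processing of the groups limits subsampling in a way that no within-group algorithm can repair. A logarithmic number of pooled information matrices removes this limit for the $D$-criterion. For the $A$-criterion, polynomially many rounds are necessary.

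Three issues remain. First, we have not closed the logarithmic gaps. For constant $D$-efficiency, the number of rounds lies between orders $\ln s/\ln\ln s$ and $\ln s$. Second, we have not treated data-dependent allocation among groups or subdata with $m<200p$. Third, the results concern the worst case, their constants are not optimized, and we report no numerical study. Typical data may need far fewer rounds.

# Supplementary Materials

## A Technical proofs

Notation introduced within a proof is local to it. We write $\mathrm{TV}$ for total variation distance and $\|\cdot\|$ for the Euclidean or operator norm. Two standard facts are needed for Theorems 1 and 2.

**Lemma S1.** *Let $d,B,L$ be positive integers with $L\le e^d$. There are $Bd\times d$ matrices $J_1,\dots,J_L$ with orthonormal columns such that $\|J_j^TJ_{j'}\|^2\le64/B$ for $j\ne j'$.*

**Proof.** Draw the matrices independently and uniformly. For fixed unit vectors $x,y$, the spherical cap bound gives
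$$
\Pr\big(|x^TJ_j^TJ_{j'}y|>4/\sqrt B\big)\le2e^{-8d}.
$$
The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$, and the operator norm is at most twice the maximum over pairs of net points (Vershynin, 2018, Chapter 4). The failure probability is therefore at most $L^281^de^{-8d}<1$. ∎

**Lemma S2.** *Let $Y_1,\dots,Y_L$ be independent, and let $\Pi$ be discrete with entropy $\mathcal H$ in nats. Then*
$$
\frac1L\sum_j\mathrm{TV}\{\mathrm{law}(Y_j,\Pi),\ \mathrm{law}(Y_j)\otimes\mathrm{law}(\Pi)\}\le\sqrt{\mathcal H/(2L)}.
$$

**Proof.** By independence, the mutual informations satisfy $\sum_jI(Y_j;\Pi)\le I(Y_1,\dots,Y_L;\Pi)\le\mathcal H$. Apply Pinsker's and Jensen's inequalities. ∎

In Theorems 1 and 2 we may assume that the stated bound is below one. Otherwise, let two groups hold $m$ copies of each signed coordinate vector and the other groups hold $m$ zero vectors. Both proofs bound the efficiency averaged over random data of fixed group sizes, which gives the bound for some realization. In both, $h=t+1$.

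### Proof of Theorem 1

*Step 1: parameters.* Set
$$
u=\lceil q/R\rceil,\quad y=(q/u)^{1/h},\quad K=\lfloor y\rfloor,\quad B=\lfloor y/\ln s\rfloor,\quad k=K-B+1,\quad L=bs^4.
$$
Then $s/2\le y^h\le s$. Since the bound is below one,
$$
s^{1/h}>c_1\ln s\qquad\text{and}\qquad (p/s)s^{1/h}>c_1\ln b.
$$
For large $c_1$, it follows that
$$
k\ge B\ge2,\qquad B\ge\frac{s^{1/h}}{4\ln s},\qquad uK\ge\frac{p\,s^{1/h}}{8s}\ge\ln L. \tag{S1}
$$
Also $uK^h\le q$ and $k^h\le s\le R$.

Put $d=uk^h$ and $\varphi=d/p$. Since $k\ge y(1-1/\ln s)$, we have $d\ge q(1-h/\ln s)$, and so $1-\varphi\le2h/\ln s$. As $\ln B\le(\ln s)/h$,
$$
B^{1-\varphi}\le e^2. \tag{S2}
$$

*Step 2: a recursive construction.* Let $d_l=uK^l$, $L_1=B$, and $L_l=L$ for $l\ge2$. A random *level-$l$ instance* has $k^l$ groups. Each group $g$ has an input $Y_g$ and a *hidden path* $\pi_g^*\in[L_l]\times\dots\times[L_1]$. The input determines, for every path $\pi$, a $d_l\times u$ matrix $\Phi(Y_g,\pi)$ with orthonormal columns. At level zero there is one group, with a constant input, the empty path and $\Phi=I_u$.

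For level $l\ge1$, fix $Bd_{l-1}\times d_{l-1}$ matrices $J_1,\dots,J_{L_l}$. For $l=1$, take the $B$ coordinate blocks. For $l\ge2$, take the matrices of Lemma S1, which applies by (S1). Complete each $J_j$ to an orthogonal matrix $(J_j,J_j^\perp)$.

Draw a uniform orthogonal matrix $O=(O_0,O_1,\dots,O_k)$ of order $d_l$. Here $O_0$ has $(B-1)d_{l-1}$ columns and each other block has $d_{l-1}$. Divide the groups into $k$ clusters of size $k^{l-1}$. Independently for each cluster $c$, do the following.

* Draw $j_c$ uniformly from $[L_l]$ and set $T_c=(O_c,O_0)(J_{j_c},J_{j_c}^\perp)^T$.
* Draw a level-$(l-1)$ instance $(Y_g,\pi_g^*)_g$, called the *planted* instance, and set $Y_{g,j_c}=Y_g$.
* For every $g$ and $j\ne j_c$, draw a *decoy* $Y_{g,j}$ from the marginal law of $Y_g$, independently of everything else.

Group $(c,g)$ has input $(T_c,Y_{g,1},\dots,Y_{g,L_l})$ and hidden path $(j_c,\pi_g^*)$. Its matrix for the path $(j,\pi)$ is $T_cJ_j\Phi(Y_{g,j},\pi)$. For each value of $j_c$, the matrix $T_c$ is uniform among matrices of its size with orthonormal columns. Thus $T_c$ is independent of $j_c$.

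Let $\mathcal P$ be the span of the columns belonging to hidden paths, and let $P_{\mathcal P}$ be its projector. Two properties hold at every level.

(a) The columns belonging to hidden paths are orthonormal.

(b) Every column $z$ belonging to another path satisfies $\|P_{\mathcal P}z\|^2\le64/B$.

Indeed, $T_cJ_{j_c}=O_c$, so $\mathcal P=\bigoplus_cO_c\mathcal P_c$, where $\mathcal P_c$ comes from the planted instance. This gives (a) by induction, and also (b) for paths starting with $j_c$. For $j\ne j_c$, property (b) follows from $O_c^TT_cJ_j=J_{j_c}^TJ_j$ and $O_{c'}^TT_c=0$ for $c'\notin\{0,c\}$.

*Step 3: hidden paths are hard to find.* We claim that, after $l-1$ rounds on a level-$l$ instance, any specified group guesses its hidden path with probability at most
$$
\frac1B+\sqrt{b/L}\,\sum_{j=1}^{l-1}k^j. \tag{S3}
$$
For $l=1$, the group's input is independent of $j_c$, which is uniform on $[B]$.

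Let $l\ge2$, and let the group belong to cluster $c$. By averaging, we may fix the seed. Let $\Omega$ consist of $O$, the indices $j_1,\dots,j_k$, and all inputs outside cluster $c$. It is independent of the planted instance in cluster $c$.

Let $\Pi_g$ be the first post of group $(c,g)$. Write $\mu_g(\cdot\mid T,j,Y)$ for its law when $T_c=T$, slot $j$ holds $Y$, and the other slots hold independent decoys. Write $\nu_g(\cdot\mid T)$ for its law when all slots hold independent decoys. The variables $T_c$, $j_c$ and $Y_g$ are independent. Applying Lemma S2 for each fixed $T$ therefore gives
$$
\mathrm E\,\mathrm{TV}\{\mu_g(\cdot\mid T_c,j_c,Y_g),\nu_g(\cdot\mid T_c)\}\le\sqrt{b/L}. \tag{S4}
$$

The experiment can be generated in the following order.

1. Draw $\Omega$ and the planted instance.
2. Draw the $\Pi_g$ independently from $\mu_g(\cdot\mid T_c,j_c,Y_g)$.
3. Independently for each $g$, draw its decoys conditionally on $(\Omega,Y_g,\Pi_g)$.
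4. Run rounds $2,\dots,l-1$ and make the guess.

Now replace $\mu_g$ by $\nu_g$ in the second step. If a post has probability zero under $\mu_g$, draw that group's decoys unconditionally. By (S4), the joint law changes by at most $k^{l-1}\sqrt{b/L}$ in total variation.

The modified experiment is a protocol with $l-2$ rounds for the planted instance. The shared seed supplies $\Omega$ and all the $\Pi_g$. Each group draws its own decoys, and all groups compute the posts of other clusters from $\Omega$ and the earlier posts. Deleting the first index of a correct guess gives a correct guess for the planted instance. This proves (S3) by induction. At level $h$, the bound is at most $1/B+k^h/s^2\le2/B$.

*Step 4: the data.* Draw a level-$h$ instance and embed $\mathbb R^{d_h}$ in $\mathbb R^q$. Each of its $k^h$ groups holds the columns of all its matrices $\Phi$, together with the auxiliary vectors $B^{-1/2}e_1,\dots,B^{-1/2}e_q$, where the $e_j$ are coordinate vectors. Every vector appears with both signs and $m$ times, in a fixed order of labels. Each remaining group holds $m$ zero vectors, so its posts can be simulated by the others. Put $n_0=mk^h$ and $d'=q-d$.

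Let $S$ be the selected subdata and $\Theta=n_0^{-1}\sum_{z\in S}\|P_{\mathcal P}z\|^2$. A group can guess its path by drawing one of its selected rows at random. By Step 3, the expected number of selected rows on hidden paths is at most $2n_0/B$. With (b), this gives $\mathrm E\Theta\le66/B$.

The intercept entry of $M(S)$ is $\gamma n$, and its slope block is at most $\sum_{z\in S}zz^T$. Apply Fischer's inequality to the intercept, $\mathcal P$ and $\mathcal P^\perp$. The arithmetic–geometric mean inequality in the last two blocks then gives
$$
\det M(S)\le\gamma n\,(\Theta n_0/d)^d\,(n_0/d')^{d'}.
$$

For comparison, let each of the $k^h$ groups spread half its weight uniformly over its hidden rows and half over its auxiliary rows. All weighted group means of $z$ vanish, so by (a),
$$
M(w)=\operatorname{diag}\Big(\gamma n,\ \frac{n_0}{2d}P_{\mathcal P}+\frac{n_0}{2Bq}I\Big)\succeq\lambda_0I.
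$$
Lemma 1 gives balanced subdata with at least half this information. Since $(q/d')^{d'}\le2^p$,
$$
\mathrm{Eff}_D(S)\le4\,\Theta^\varphi(Bq/d')^{d'/p}\le8\,\Theta^\varphi B^{1-\varphi}.
$$
Jensen's inequality and (S2) now yield
$$
\mathrm E\,\mathrm{Eff}_D\le528\,B^{2(1-\varphi)}/B\le528e^4/B.
$$
The theorem follows from (S1). ∎

### Proof of Theorem 2

*Step 1: the data.* Set
$$
L=(bp)^8,\qquad d=\lceil2\ln L\rceil,\qquad B=\Big\lfloor\frac{q-1}{hd}\Big\rfloor,\qquad \eta^2=\frac1{mp^2(1+\rho)}.
$$
For large $c_2$, the assumption that the bound is below one gives $p\ge4$, $h\le p$ and $B\ge p/(2hd)\ge1$.

Among covariates $2,\dots,q$, reserve $h$ disjoint blocks of $Bd$ coordinates. By Lemma S1, block $l$ contains unit vectors $v_l(\alpha)$, $\alpha\in\mathbb Z_L^2$, whose pairwise inner products are at most $8/\sqrt B$ in absolute value.

Draw independent uniform functions $g_1,\dots,g_h:\mathbb Z_L\to\mathbb Z_L$, and define the Feistel permutations
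$$
f_l(j,j')=(j',\,j+g_l(j'))
$$
of $\mathbb Z_L^2$. Put $j_{-1}=j_0=0$, $j_l=j_{l-2}+g_l(j_{l-1})$ and $\alpha_l=(j_{l-1},j_l)$, so that $\alpha_l=f_l(\alpha_{l-1})$. Define $h+1$ layers of vectors.

* Layer 1 is the single vector $\eta e_1-v_1(\alpha_1)$.
* For $2\le l\le h$, layer $l$ consists of $v_{l-1}(\alpha)-v_l(f_l(\alpha))$ for all $\alpha$.
* Layer $h+1$ consists of $v_h(\alpha)$ for all $\alpha$.

Group 1 holds the odd layers and group 2 the even layers. Both also hold the auxiliary vectors $B^{-1/2}e_2,\dots,B^{-1/2}e_q$. Every vector appears with both signs and $m$ times. The other groups hold $m$ zero vectors. Thus $\ln N=O\{\ln(nb)\}$.

The *path vectors* are the vector in layer 1 and the vector indexed by $\alpha_{l-1}$ in each layer $l\ge2$. These $h+1$ vectors sum to $\eta e_1$.

*Step 2: good subdata exist.* Let groups 1 and 2 each spread half their weight over their path rows and half over their auxiliary rows. Each path vector then has total weight at least $m/(2h)$. By the Cauchy–Schwarz inequality, $\sum_{\rm path}zz^T\succeq\eta^2e_1e_1^T/(h+1)$. Hence
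$$
M(w)\succeq\operatorname{diag}\Big(\gamma n,\ \frac{m\eta^2}{4h^2},\ \frac m{Bq}I_{q-1}\Big)\succeq\lambda_0I.
$$
The choice of $\eta$ gives $\operatorname{tr}M(w)^{-1}\le5h^2/(m\eta^2)$. By Lemma 1,
$$
\min_{S'}\operatorname{tr}M(S')^{-1}\le10h^2/(m\eta^2). \tag{S5}
$$

*Step 3: the last path vector is hard to find.* Fix the seed. Give group 1 all the odd-indexed functions $g_l$ and group 2 all the even-indexed ones. These inputs are independent and determine the respective data. The posts of the other groups are functions of earlier posts and can be ignored.

Let $\mathcal F_l$ consist of the posts of the first $l$ rounds and $j_1,\dots,j_l$. Let $\varepsilon_l$ be the expected total variation distance between the law of $j_{l+1}$ given $\mathcal F_l$ and the uniform law. Then $\varepsilon_0=0$. We show by induction that, for $1\le l\le t$, the two inputs are independent given $\mathcal F_l$ and
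$$
\varepsilon_l\le\varepsilon_{l-1}+\sqrt{t(b+\ln L)/L}. \tag{S6}
$$

Let $X$ be the input containing $g_l$, and $Y$ the input containing $g_{l+1}$. Form $\mathcal F'$ by adding to $\mathcal F_{l-1}$ the round-$l$ post of the group holding $Y$. This preserves conditional independence and leaves the conditional law of $X$, and hence of $j_l$, unchanged. Passing from $\mathcal F'$ to $\mathcal F_l$ adds only functions of $(X,\mathcal F')$. This again preserves conditional independence and leaves the conditional law of $Y$ unchanged.

Let $D(j)\in[0,1]$ be the distance from uniformity of $g_{l+1}(j)$ given $\mathcal F'$. The preceding observations imply
$$
\varepsilon_l=\mathrm ED(j_l)\le\varepsilon_{l-1}+L^{-1}\textstyle\sum_j\mathrm ED(j).
$$
The entropy of $\mathcal F'$ is at most $t(2b+\ln L)$. Lemma S2, applied to the values of $g_{l+1}$, proves (S6).

The group holding layer $h+1$ does not hold $g_h$. Given $\mathcal F_t$, its input is therefore independent of $j_h$. Its probability of guessing $j_h$ is at most
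$$
1/L+\varepsilon_t\le4/p^2\le1/p.
$$
Consequently, the expected number of copies of $\pm v_h(\alpha_h)$ that it selects from layer $h+1$ is at most $m/p$.

*Step 4: the variance is large.* Let $\theta=\eta^{-1}e_1+\sum_{l=1}^hv_l(\alpha_l)$. Then $z^T\theta=0$ for the first $h$ path vectors, and $z^T\theta=1$ for the last. Because each $f_l$ is a permutation, a vector off the path involves none of the $v_l(\alpha_l)$. Thus every other row satisfies $(z^T\theta)^2\le256/B$. It follows that
$$
\mathrm E\sum_{z\in S}(z^T\theta)^2\le512m/B+m/p\le513m/B.
$$
Put $\tilde\theta=(0,\theta^T)^T$. Since $\|\tilde\theta\|\ge1/\eta$,
$$
1/\operatorname{tr}M(S)^{-1}\le\lambda_{\min}\{M(S)\}\le\eta^2\,\tilde\theta^TM(S)\tilde\theta\le\eta^2\sum_{z\in S}(z^T\theta)^2.
$$
With (S5), this gives $\mathrm E\,\mathrm{Eff}_A\le5130h^2/B\le10260h^3d/p$, which proves the theorem. ∎

### Proof of Theorem 3

For positive definite $X$, write $\|X\|_\alpha=(\operatorname{tr}X^\alpha)^{1/\alpha}$. For positive definite $A,B,C$ and $0<\theta\le1$, we use
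$$
\|A^{1/2}CA^{1/2}\|_{1/(1+\theta)}\le\operatorname{tr}(B^{-1}C)\,\|A^{1/2}BA^{1/2}\|_{1/\theta}, \tag{S7}
$$
$$
\|A^{\theta/2}B^\theta A^{\theta/2}\|_{1/\theta}\le\{\operatorname{tr}(AB)\}^\theta. \tag{S8}
$$
The first is Hölder's inequality for Schatten norms (Bhatia, 1997, Chapter IV), applied to $(C^{1/2}B^{-1/2})(B^{1/2}A^{1/2})$ with exponents $2$ and $2/\theta$. The second is the Araki–Lieb–Thirring inequality $\operatorname{tr}\{(X^{1/2}YX^{1/2})^r\}\le\operatorname{tr}(X^rY^r)$ for $r\ge1$ (Araki, 1990), with $r=1/\theta$.

Write $H_{il}=H_i(w_i^l)$. For the analysis, put $P^{(t)}=\sum_iH_{it}$ and define $G_t$ by the recursion in Algorithm 1. For $1\le l\le t+1$, let
$$
\Psi_l=\sum_i\max_{w_i\in\mathcal W_i}\big\|G_{l-1}^{-1/2}H_i(w_i)G_{l-1}^{-1/2}\big\|_{l/(l+1)}.
$$

*Step 1: the start.* By concavity of $H_i$, no matrix on the segment from $H_{i0}$ to $H_i(w_i)$ has a larger determinant than $H_{i0}$. Differentiating along the segment gives
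$$
\operatorname{tr}\{H_{i0}^{-1}H_i(w_i)\}\le p\qquad(w_i\in\mathcal W_i). \tag{S9}
$$
Apply (S7) with $\theta=1$, $A=G_0^{-1}$ and $B=H_{i0}$. This gives
$$
\Psi_1\le p\sum_i\operatorname{tr}(G_0^{-1}H_{i0})\le p^2.
$$

*Step 2: one round.* Fix $1\le l\le t$, and put $\theta=1/(l+1)$ and $\alpha=1-\theta$. Apply the congruence by $G_{l-1}^{-1/2}$ to all matrices, which does not change $\Psi_l$ or $\Psi_{l+1}$. Then $G_{l-1}=I$ and $G_l=P^\theta$, where $P=P^{(l)}\succeq\sum_iH_{il}$. Moreover, $\Psi_l=\sum_i\|H_{il}\|_\alpha$.

The argument for (S9), applied to the increasing criterion $\operatorname{tr}H^\alpha$, gives
$$
\operatorname{tr}\{H_{il}^{-\theta}H_i(w_i)\}\le\operatorname{tr}H_{il}^\alpha=\|H_{il}\|_\alpha^\alpha. \tag{S10}
$$
Use (S7) with $A=P^{-\theta}$ and $B=H_{il}^\theta$, followed by (S8). We obtain
$$
\big\|G_l^{-1/2}H_i(w_i)G_l^{-1/2}\big\|_{1/(1+\theta)}\le\|H_{il}\|_\alpha^\alpha\,\{\operatorname{tr}(P^{-1}H_{il})\}^\theta.
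$$
Here $1/(1+\theta)=(l+1)/(l+2)$, the exponent in $\Psi_{l+1}$. Summing over the groups and applying the scalar Hölder inequality gives $\Psi_{l+1}\le\Psi_l^\alpha p^\theta$. By induction,
$$
\Psi_l\le p^{1+1/l}\qquad(1\le l\le t+1). \tag{S11}
$$

*Step 3: a bound for every design.* We claim that
$$
\operatorname{tr}\{G_t^{-1}M(w)\}\le p\,s^{1/(t+1)}\qquad(w\in\mathcal W). \tag{S12}
$$
Since $\operatorname{tr}X\le\|X\|_\alpha$ for $\alpha\le1$, the left side is at most $\Psi_{t+1}\le p\cdot p^{1/(t+1)}$.

It remains to prove the bound $pR^{1/(t+1)}$. For $t=0$, it follows from (S9) and $G_0\succeq H_{i0}$. For $t\ge1$, use the coordinates of Step 2 with $l=t$. Operator monotonicity of $X\mapsto X^\theta$ gives $G_t^{-1}=P^{-\theta}\preceq H_{it}^{-\theta}$. By (S10) and (S11), the left side of (S12) is at most
$$
\sum_i\|H_{it}\|_\alpha^\alpha\le R^\theta\Psi_t^\alpha\le R^\theta p.
$$

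*Step 4: averaging and rounding.* Return to the original coordinates. The scalar inequality $x^\theta\le1-\theta+\theta x$ gives $G_l\preceq(lG_{l-1}+P^{(l)})/(l+1)$. By induction and concavity of $M$,
$$
G_t\preceq\frac1{t+1}\sum_{l=0}^tP^{(l)}\preceq M(\bar w)+2\delta I=:\Gamma.
$$
Hence (S12) holds with $\Gamma$ in place of $G_t$. Its right side is at most $p^2$, so regularity gives $\Gamma\succeq\lambda p^{-2}I$. Therefore
$$
2\delta I\preceq\Gamma/\{m(t+1)\}. \tag{S13}
$$
By Lemma 1, the output satisfies
$$
M(S)\succeq(1-3\sqrt{5p/m})(1-1/m)\,\Gamma\succeq(1-7\sqrt{p/m})\,\Gamma.
$$
The arithmetic–geometric mean inequality, applied to (S12) for $\Gamma$, gives $\{\det M(w)/\det\Gamma\}^{1/p}\le s^{1/(t+1)}$ for all $w\in\mathcal W$. This proves the bound on $\mathrm{Eff}_D$.

For $t=0$, (S9) also gives $M(w)\preceq p\Gamma\preceq2pM(S)$, which proves the bound on $\mathrm{Eff}_A$. ∎

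### Proof of Theorem 4

*Step 1: a variational form.* Let $U=(V,b_1,\dots,b_R)$, with $V\in\mathbb R^{p\times p}$ and $b_i\in\mathbb R^p$. For a row $e$ of group $i$, put $r_e(U)=\|V^Tx_e-b_i\|$. Define the quadratic form
$$
Q_w(U)=\sum_ew_er_e(U)^2+\sum_i\|b_i\|^2/\rho.
$$
By (1), its minimum over the $b_i$ is $\operatorname{tr}\{V^TM(w)V\}$, attained at the $b_i$ of Algorithm 2. By the Cauchy–Schwarz inequality,
$$
\mathcal E(w):=1/\operatorname{tr}M(w)^{-1}=\min_{\operatorname{tr}V=1}Q_w(U).
$$
Let $\omega=\max_{w\in\mathcal W}\mathcal E(w)$. For a vector $r$ indexed by rows, define a norm by $\|r\|_*^2=\max_{w\in\mathcal W}\sum_ew_er_e^2$. This is the sum, over the groups, of the $m$ largest squared entries. Whenever $\operatorname{tr}V=1$,
$$
\omega\le\|r(U)\|_*^2+\sum_i\|b_i\|^2/\rho. \tag{S14}
$$

Let $F$ be the value of $\mathcal E$ at the final weights, before division by $4K+7$. The weights only increase, so all earlier values are at most $F$. All entries of $u_i$ and $u_i^{(k)}$ stay at most one, while $|u_i|\le2m$ and $|u_i^{(k)}|\le4m$. Thus Lemma 1 applies in the last step. By concavity, the output has $1/\operatorname{tr}M(S)^{-1}\ge F/(8K+14)$. It suffices to prove that, for an absolute $c>0$,
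$$
F\ge c\,\omega\min\{1,T^3/(p\kappa^2)\}. \tag{S15}
$$

The proof of (S12) is valid for any $\delta>0$. Applied to the first $\lceil\ln p\rceil$ rounds, together with the derivation of (S13) for the present $\delta$, it gives
$$
\operatorname{tr}\{M(\bar w)^{-1}M(w)\}\le3p\quad(w\in\mathcal W),\qquad 2\delta I\preceq M(\bar w)/T. \tag{S16}
$$
It follows that $\omega/(3p)\le F_0\le2F$. Also, every subsequent pooled report lies between $M(w)$ and $(1+1/T)M(w)$, where $w$ denotes the current weights. The point $U_l$ computed in iteration $l$ therefore satisfies
$$
Q_w(U_l)\le1/\operatorname{tr}P^{-1}\le(1+1/T)\,\mathcal E(w)\le2F. \tag{S17}
$$

*Step 2: the gain from added weight.* Suppose that iteration $l$ changes $w$ to $w'$. Call a vector $\Delta_l$ *admissible* if $0\le\Delta_l\le w'-w$ and the form $D_l(U)=\sum_e\Delta_{le}r_e(U)^2$ is at most $Q_w(U)$ for all $U$.

Let $U^*$ and $U'$ minimize $Q_w$ and $Q_{w'}$ subject to $\operatorname{tr}V=1$. On this affine set, $Q_w(U)=\mathcal E(w)+Q_w(U-U^*)$. Hence
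$$
\mathcal E(w')-\mathcal E(w)\ge Q_w(U'-U^*)+D_l(U').
$$
Write $U_l=U'+(U^*-U')+(U_l-U^*)$ and use (S17). This gives
$$
D_l(U_l)\le3\{\mathcal E(w')-\mathcal E(w)\}+3F/T.
$$
For any admissible choices, summation yields
$$
\sum_{l=1}^T\sum_e\Delta_{le}r_e(U_l)^2\le6F. \tag{S18}
$$

*Step 3: doubling.* The total increment from doubling is at most $w$, so it is admissible. Call level $k$ of group $i$ *exhausted* if finally $|u_i^{(k)}|>2m$. Its initial total is at most one, so an exhausted level contributes at least $m\tau_k$ to the left side of (S18).

If some group exhausts level $K$, then $6F\ge m\tau_K\ge3pF_0\ge\omega$, and (S15) holds. Otherwise, let $k_i$ be the smallest level that group $i$ does not exhaust. Either $k_i=0$ or level $k_i-1$ is exhausted. Thus
$$
\sum_im\tau_{k_i}\le F_0+12F\le14F. \tag{S19}
$$

*Step 4: leverages.* Let $\bar x_i=m^{-1}\sum_j\bar w_{ij}x_{ij}$. For $e$ in group $i$, put
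$$
\ell_e=(x_e-\bar x_i)^TM(\bar w)^{-1}(x_e-\bar x_i).
$$
Take $w_i\in\mathcal W_i$ and $\tilde w_i=(w_i+\bar w_i)/2$. Dropping $a^2/\rho$ from (1) gives, with sums over group $i$,
$$
M_i(\tilde w_i)\succeq\frac1{2m}\sum_{e,f}\tilde w_e\tilde w_f(x_e-x_f)(x_e-x_f)^T\succeq\frac14\sum_ew_e(x_e-\bar x_i)(x_e-\bar x_i)^T.
$$
By (S16), $\|\sqrt\ell\,\|_*^2\le12p$. Let $\bar\ell_i$ be the mean of the $m$ largest $\ell_e$ in group $i$, and set $\ell'_e=\max(\ell_e,\bar\ell_i)$. Then $\|\sqrt{\ell'}\,\|_*^2\le24p$, and at most $m$ rows of group $i$ have $\ell'_e\ne\bar\ell_i$.

For every $U$, the Cauchy–Schwarz and Jensen inequalities give
$$
r_e(U)^2\le2\ell_eQ_{\bar w}(U)+\frac2m\sum_{f\text{ in group }i}\bar w_fr_f(U)^2.
$$
Hence any set $W$ with at most $m$ rows per group satisfies
$$
\sum_{e\in W}r_e(U)^2\le2\Big(1+\sum_{e\in W}\ell'_e\Big)Q_{\bar w}(U). \tag{S20}
$$

*Step 5: boosting.* Put $\xi=1/800$ and $\Lambda=\xi\omega T^2/(p\kappa^2)$. Call row $e$ *wide* in iteration $l$ if $r_e(U_l)^2\ge\Lambda\ell'_e$. Let $W_l$ contain the $m$ wide rows with the largest $r_e(U_l)$ from each group, or all its wide rows if there are fewer. Put $h_l=\sum_{e\in W_l}r_e(U_l)^2$.

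We can choose $W_l$ among the boosted rows. Indeed, if a wide row of group $i$ is not boosted, then all $2m$ boosted rows have $r_e^2\ge\Lambda\bar\ell_i$, and at least $m$ of them are wide.

Since $\sum_{e\in W_l}\ell'_e\le h_l/\Lambda$, (S20) shows that the indicator of $W_l$ divided by $3T+2h_l/\Lambda$ is admissible. By (S18),
$$
\sum_l\frac{h_l}{3T+2h_l/\Lambda}\le6F.
$$
If $h_l\ge\xi\omega$ in at least $T/2$ iterations, then $6F\ge\xi\omega/(6+4p\kappa^2/T^3)$, which proves (S15).

*Step 6: averaging.* Otherwise, $h_l<\xi\omega$ in more than $T/2$ iterations. Let $\bar U$ be the average of $U_l$ over these iterations. Then $r_e(\bar U)$ is at most the average of the $r_e(U_l)$.

Split each vector $r(U_l)$ into four parts by assigning row $e$ of group $i$ to the first applicable case below. In each case we bound the squared norm $\|\cdot\|_*^2$ of the averaged part.

1. The row is wide. The bound is $\xi\omega$, by the choice of iterations.
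2. We have $u_e^{(k_i)}=1$ at the start of the iteration. Then $w_e\ge1$, so the bound is $2F$ by (S17).
3. We have $r_e(U_l)^2<\tau_{k_i}$. The bound is $14F$ by (S19).
4. None of these holds. Since level $k_i$ is not exhausted, $u_e^{(k_i)}$ is doubled, which happens at most $\kappa$ times for each row. The row is not wide, so its averaged entry is at most $(2\kappa/T)\sqrt{\Lambda\ell'_e}$. The bound is $96\xi\omega$.

By convexity and (S17), the last term of (S14) is at most $2F$ at $\bar U$. Therefore
$$
\omega\le4(\xi\omega+2F+14F+96\xi\omega)+2F\le\omega/2+66F.
$$
Thus $F\ge\omega/132$, and (S15) holds in every case. ∎
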